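\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\TPR}{\mathrm{TPR}}
\newcommand{\one}{\mathbf{1}}

\title{Every Ticket Must Lose: A Direct Proof of the $n$-Ticket Hiring Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When applicants polish their resumes with large language models (LLMs), a screening
algorithm can end up rewarding access to a better model. Cohen, Hong, Hsieh, and Shen
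showed that an employer can undo this advantage by rewriting each resume $n$ times with a
sufficiently strong LLM and keeping the best version: the decision converges exponentially
fast to an outcome that does not depend on the applicant's group. Their proof uses a
contraction operator, a geometric series, and Banach's fixed point theorem. We give a proof
of a few lines that uses none of these. A candidate is rejected exactly when every version
of the resume fails, so the rejection probability is a product, and the theorem can be read
off its factors. The same product gives the two-ticket theorem and a tight bound, below
$1/(en)$, on the gap between the groups' true positive rates.
\end{abstract}

\section{Introduction}
An automated resume screener responds both to what an applicant has done and to how well it
is described. Language models make the description cheap to improve, but some applicants
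have better models than others. Two people with the same record may therefore have
different chances of being hired, and the employer cannot see which model either one used.

\citet{cohen2025} model this situation and propose a remedy that needs no knowledge of
group membership. The employer rewrites each submission with its own LLM and keeps the
version with the higher score, so that every rewrite is one more ``ticket'' to acceptance.
One rewrite weakly narrows the gap between the groups (their Theorem~2). Their main
convergence theorem says that repeated rewrites close the gap, at an exponential rate for
each resume (their Theorem~4).\footnote{Numbering refers to the arXiv version.}

Their proof of the latter follows the acceptance probability from round to round. It
encodes a round as a map on $[0,1]$, shows that the map is a contraction, computes its
iterates by summing a geometric series, and applies Banach's theorem. We instead look at
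rejection, and at all rounds at once. Our contributions are the following:
\begin{itemize}
\item We prove the $n$-ticket theorem in full, with constant $1$ in the error bound, from
one product of probabilities and a split into two cases (Section~\ref{sec:main}). No result
of \citet{cohen2025} is assumed.
\item We obtain the two-ticket theorem from the same product by a subtraction
(Section~\ref{sec:two}).
\item We show that the disparity in true positive rates is at most $n^n/(n+1)^{n+1}$ in
every population. This bound is attained, and the exponential rate for individual resumes
need not carry over to the population (Section~\ref{sec:group}).
\end{itemize}

\section{Related Work}

\textbf{Hiring with LLM Rewrites} The model, the schemes, and the statements of
Theorems~\ref{thm:main} and~\ref{thm:two} are due to \citet{cohen2025}, whose proofs are
the only earlier ones we know. Our argument owes them two further debts. The case $n=1$ of
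Lemma~\ref{lem:product}, with the independence reasoning behind it, is their Lemma~6.2.
Also, the expression $1-(1-h)^n(1-z)$ appears in their proof of Theorem~4, as the result of
iterating $z\mapsto z+h(1-z)$ and summing the series. What we add is the observation that
independence handles all $n$ rounds in one step, after which nothing is left for the
operator to do.

\textbf{Strategic Classification} The setting descends from the game of \citet{hardt2016}.
Unequal ability to manipulate was studied by \citet{hu2019} and \citet{milli2019}.

\textbf{Best-of-Several Scoring} Multiplying failure probabilities is the textbook way to
find the distribution of a maximum of independent variables. \citet{kannan2021} use it to
compare error rates when only some students can retake a test, and \citet{ling2026} study
retaking when students also choose their effort. In those models the extra attempts belong
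to the applicant and create the disparity. Here the employer supplies them to everyone.

\section{Model}\label{sec:model}

We work in the model of \citet{cohen2025}. A resume is a vector $\bm x=(a,c)$ in a Borel
set $\X\subseteq\R^{d_1}\times\R^{d_2}=\R^d$. It consists of \emph{style} features $a$,
which an LLM overwrites, and \emph{fundamental} features $c$, which it keeps. Each
candidate belongs to a group $g\in\{P,U\}$, privileged or unprivileged. The Hirer has a
Borel, coordinatewise non-decreasing scorer $s:\X\to\R$ and a threshold $\tau$, and we
write $f_\tau(\bm x)=\one[s(\bm x)\ge\tau]$. The threshold is fixed but arbitrary. In
particular, it may be the one that maximizes the true positive rate subject to no false
positives.

\subsection{LLM Manipulation}

\begin{definition}[LLM manipulation]
An \emph{LLM manipulation} is a random map $L:\X\to\X$ of the form $L(a,c)=(\chi,c)$, where
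the law of the random vector $\chi$ depends only on $L$. Each call makes a fresh,
independent draw of $\chi$.\footnote{Independence between calls is also used by
\citet{cohen2025}, in their Lemma~6.2 and in the recursion behind their Theorem~4. The
coordinates of a single draw may be dependent.}
\end{definition}

\begin{definition}[Dominance]\label{def:dominance}
We write $L\succeq L'$ if $\Prob(L(\bm x)\in S)\le\Prob(L'(\bm x)\in S)$ for every
$\bm x\in\X$ and every Borel lower set $S\subseteq\X$.\footnote{\citet{cohen2025} test only
open lower sets and quote the classical fact that this defines the usual stochastic order
\citep{levhari1975,kamae1977}. For completeness, Appendix~\ref{app:proofs} checks that the
two definitions agree.}
\end{definition}

Group $g$ uses the LLM $L_g$, and the Hirer uses $L_H$. For a given resume $\bm x$, put
\[
r=\one[s(\bm x)<\tau],\qquad q_L=\Prob\big(s(L(\bm x))<\tau\big),
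\]
and abbreviate $q_{L_g},q_{L_H}$ to $q_g,q_H$. Since $\{s<\tau\}$ is a lower set,
\begin{equation}\label{eq:order}
L\succeq L'\quad\Longrightarrow\quad q_L\le q_{L'}.
\end{equation}
Having no LLM is represented by a null manipulation $L_\varnothing$, whose output scores
$-\infty$ and which every LLM dominates. It has $q_{L_\varnothing}=1$, so \eqref{eq:order}
remains valid.

\subsection{Hiring Schemes}

\fbox{\begin{minipage}{0.97\linewidth}
\begin{definition}[$n$-\textsc{Ticket} Hiring Scheme]
For a candidate in group $g$ with resume $\bm x$:
\begin{enumerate}
\item The candidate submits $\bm z_0$, the higher-scoring of $\bm x$ and $L_g(\bm x)$.
\item For $i=1,\dots,n$, the Hirer lets $\bm z_i$ be the higher-scoring of $\bm z_{i-1}$
and $L_H(\bm z_{i-1})$.
\item The decision is $f_\tau(\bm z_n)$.
\end{enumerate}
\end{definition}
\end{minipage}}

Ties are broken arbitrarily. The parameter $n$ counts the Hirer's rewrites, so $n=0$ is
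\textsc{Traditional} hiring and $n=1$ is \textsc{Two-Ticket} hiring. We denote the
candidate's rejection probability by $R_g^{(n)}(\bm x)=\Prob(f_\tau(\bm z_n)=0)$.

\section{Group-Independent Outcomes: A Direct Proof}\label{sec:main}

This section contains the complete proof of the $n$-ticket theorem. The scheme looks
adaptive, because each round rewrites the winner of the previous round. However, all
versions of a resume share their fundamental features, so it makes no difference which
version is rewritten.

\begin{lemma}\label{lem:product}
For every resume $\bm x$, group $g$, and $n\ge0$ (with $0^0=1$),
\[
R_g^{(n)}(\bm x)=r\,q_g\,q_H^{\,n}.
\]
\end{lemma}

\begin{proof}
Let $\bm x=(a,c)$. No step changes $c$, so the rewrites are $(\chi_0,c),\dots,(\chi_n,c)$,
where $\chi_0$ is the candidate's draw and $\chi_1,\dots,\chi_n$ are the Hirer's. The best
version is always kept, so the candidate is rejected exactly when $\bm x$ and all these
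rewrites score below $\tau$. The draws are independent, so the probabilities multiply.
\end{proof}

\begin{theorem}[The $n$-ticket theorem]\label{thm:main}
Suppose $L_H\succeq L_P\succeq L_U$. For every $\bm x\in\X$ there are $o\in\{0,1\}$ and
$k_{\bm x}\in[0,1)$, determined by $\bm x$ and $L_H$ (given $s$ and $\tau$), such that in
either group
\[
\big|\Prob(f_\tau(\bm z_n)=1)-o\big|\le k_{\bm x}^{\,n}\qquad\text{for all }n\ge1.
\]
Moreover, with probability one the decision equals $o$ for all large $n$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:product} in two cases.
\begin{itemize}
\item If $rq_H<1$, then $R_g^{(n)}(\bm x)\le rq_H^{\,n}=(rq_H)^n$. Take $o=1$ and
$k_{\bm x}=rq_H$.
\item Otherwise $r=q_H=1$, and \eqref{eq:order} forces $q_P=q_U=1$. Then
$R_g^{(n)}(\bm x)=1$. Take $o=0$ and $k_{\bm x}=0$.
\end{itemize}
Finally, the decisions $f_\tau(\bm z_n)\in\{0,1\}$ never decrease, so they are eventually
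constant, and their limit is $1$ with probability $\lim_n\Prob(f_\tau(\bm z_n)=1)=o$.
\end{proof}

\begin{remark}
\citet{cohen2025} write the final resume as $L_H^n(L_g(\bm x))$. If this is read as
requiring the candidate to submit $L_g(\bm x)$ even when $\bm x$ scores higher, then
$\bm x$ drops out of the list of versions, and both proofs hold with $r$ replaced by $1$.
\end{remark}

\section{Consequences for Hiring Disparities}

The \emph{resume outcome disparity} $\Delta^{(n)}(\bm x)$ is the acceptance probability of
$\bm x$ in group $P$ minus that in group $U$. By Lemma~\ref{lem:product},
\begin{equation}\label{eq:gap}
\Delta^{(n)}(\bm x)=R_U^{(n)}(\bm x)-R_P^{(n)}(\bm x)=r\,(q_U-q_P)\,q_H^{\,n}.
\end{equation}

\subsection{Two-Ticket Improvements}\label{sec:two}

Setting $n=1$ recovers the other principal result of \citet{cohen2025}. Here the
calculation is a condensed form of theirs.

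\begin{theorem}[The two-ticket theorem]\label{thm:two}
Suppose $L_P\succeq L_U$. Consider two \textsc{Two-Ticket} schemes with the same threshold
and Hirer LLMs $L_{H'}\succeq L_H$, and let $\Delta'$ and $\Delta$ be their respective
resume outcome disparities. Then $0\le\Delta'(\bm x)\le\Delta(\bm x)$ for every
$\bm x\in\X$.
\end{theorem}

\begin{proof}
By \eqref{eq:order}, $0\le q_{H'}\le q_H$ and $r(q_U-q_P)\ge0$. Multiply the first chain by
$r(q_U-q_P)$ and use \eqref{eq:gap}.
\end{proof}

The choice $L_H=L_\varnothing$ gives the comparison with \textsc{Traditional} hiring.

\subsection{True Positive Rates and the Population-Level Gap}\label{sec:group}

Now draw a candidate $(\bm X,G,Y)$ from a population, where $Y=1$ marks the qualified
candidates. As in \citet{cohen2025}, both groups have positive probability and $G$ is
independent of $(\bm X,Y)$. Let $\TPR^{(n)}$ be the acceptance probability given $Y=1$, let
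$\TPR_g^{(n)}$ be the same quantity within group $g$, and let
$\Delta_{\TPR}^{(n)}=\TPR_P^{(n)}-\TPR_U^{(n)}$.

\begin{corollary}\label{cor:group}
Fix the threshold and suppose $L_P\succeq L_U$.
\begin{enumerate}
\item Increasing $n$, or replacing $L_H$ by an LLM that dominates it, weakly increases
$\TPR_P^{(n)}$, $\TPR_U^{(n)}$, and $\TPR^{(n)}$, and weakly decreases
$\Delta_{\TPR}^{(n)}$, which is non-negative.
\end{enumerate}
If also $L_H\succeq L_P$, then for every $n\ge1$:
\begin{enumerate}
\setcounter{enumi}{1}
\item Two candidates with the same resume $\bm x$ receive different decisions with
probability at most $2k_{\bm x}^{\,n}$, and
$\Delta_{\TPR}^{(n)}\le(\sup_{\bm x}k_{\bm x})^n$.
\item $\displaystyle\Delta_{\TPR}^{(n)}\le\frac{n^n}{(n+1)^{n+1}}<\frac1{en}$.
\end{enumerate}
\end{corollary}

\begin{proof}[(Proof Sketch)]
Average Lemma~\ref{lem:product} and \eqref{eq:gap} over qualified candidates. For (3),
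bound \eqref{eq:gap} by $(1-q_H)q_H^{\,n}$ and maximize over $q_H$. The complete proof is
in Appendix~\ref{app:proofs}.
\end{proof}

\begin{remark}
Parts (1) and (2) recover the group-level guarantees of \citet{cohen2025}. They state the
rate with $\max_{\bm x}k_{\bm x}$, which gives exponential decay whenever the maximum
exists. In general the supremum can be $1$. Appendix~\ref{app:example} gives a population
with $\Delta_{\TPR}^{(n)}=1/((n+1)(n+2))$ for all $n$, and shows that the first inequality
in (3) is tight.
\end{remark}

\section{Discussion}
The proof separates the roles of the assumptions. Independent rewrites ensure that any
resume the Hirer's LLM can lift over the threshold is eventually accepted. Dominance is
needed only for the remaining resumes, to ensure that the candidate's LLM cannot lift them
either. Thus Theorem~\ref{thm:main} holds at $\bm x$, for any number of groups, as soon as
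$q_H=1$ implies $q_g=1$ for each group. The argument does rely on a rewrite forgetting the
style of its input. It does not cover models in which part of that style survives.

\section{Impact Statement}
This work simplifies the analysis of an existing scheme. Its guarantees assume that
rewrites preserve the facts of a resume and that the groups differ only in their access to
LLMs. They do not certify the fairness of any deployed screener.

\appendix

\section{Examples}\label{app:example}

\begin{example}
Let $\X=\R^2$ and $s(a,c)=a+c$. Every original resume has $a=0$. Unqualified candidates
have $c=0$, and qualified candidates have $c\in(0,1)$. The LLMs $L_H$ and $L_P$ draw $\chi$
uniformly from $(0,1)$, while $L_U$ sets $\chi=0$, so $L_H\succeq L_P\succeq L_U$.

Take $\tau=1$. For every $n$ this is the smallest threshold with no false positives:
unqualified candidates always score below $1$, and those in group $P$ pass any lower
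threshold with positive probability. A qualified resume has $r=q_U=1$ and $q_P=q_H=1-c$, so
$k_{\bm x}=1-c$ and $\Delta^{(n)}(\bm x)=c(1-c)^n$.
\begin{enumerate}
\item If $c$ is uniform on $(0,1)$ among qualified candidates, the decay is polynomial:
\[
\Delta_{\TPR}^{(n)}=\int_0^1c(1-c)^n\,dc=\frac1{(n+1)(n+2)}.
\]
\item If, for a given $n\ge1$, all qualified candidates have $c=1/(n+1)$, then
$\Delta_{\TPR}^{(n)}=n^n/(n+1)^{n+1}$.
\end{enumerate}
\end{example}

\section{Complete Proofs}\label{app:proofs}

Theorems~\ref{thm:main} and~\ref{thm:two} were proved in full in the text. Here we prove
the corollary and the standard fact mentioned in the footnote to
Definition~\ref{def:dominance}.

\begin{proof}[Proof of Corollary~\ref{cor:group}]
Regard $r,q_P,q_U,q_H$ as functions of $\bm X$. Since $G$ is independent of $(\bm X,Y)$,
\[
\TPR_g^{(n)}=1-\E\big[r\,q_g\,q_H^{\,n}\mid Y=1\big],\qquad
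\Delta_{\TPR}^{(n)}=\E\big[r\,(q_U-q_P)\,q_H^{\,n}\mid Y=1\big],
\]
and $\TPR^{(n)}=\sum_g\Prob(G=g)\,\TPR_g^{(n)}$.

(1) By \eqref{eq:order}, $q_U-q_P\ge0$. Either change weakly decreases $q_H^{\,n}$ at every
resume and leaves the other factors as they are.

(2) If the decisions differ, one of them differs from $o$. By Theorem~\ref{thm:main} and a
union bound, this has probability at most $2k_{\bm x}^{\,n}$. Both acceptance probabilities
lie within $k_{\bm x}^{\,n}$ of the same endpoint $o$ of $[0,1]$, so
$\Delta^{(n)}(\bm x)\le k_{\bm x}^{\,n}$. Now average over qualified candidates.

(3) By \eqref{eq:order}, $q_U-q_P\le1-q_H$, so $\Delta^{(n)}(\bm x)\le(1-q_H)q_H^{\,n}$.
The function $(1-q)q^n$ has derivative $q^{n-1}(n-(n+1)q)$, so its maximum on $[0,1]$ is at
$q=n/(n+1)$. The value there is
\[
\frac{n^n}{(n+1)^{n+1}}=\frac1n\Big(1-\frac1{n+1}\Big)^{n+1}<\frac1{en}.
\]
Averaging over qualified candidates finishes the proof.
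\end{proof}

\begin{proof}[Proof that open lower sets suffice in Definition~\ref{def:dominance}]
This is the usual regularity argument. Let $Z=L(\bm x)$ and $Z'=L'(\bm x)$, and assume the
inequality for open lower sets. Equivalently, $\Prob(Z'\in C)\le\Prob(Z\in C)$ for every
upper set $C$ closed in $\X$. Let $A\subseteq\X$ be a Borel upper set and $K\subseteq A$ a
compact set. Then $C=(K+[0,\infty)^d)\cap\X$ is an upper set, closed in $\X$, with
$K\subseteq C\subseteq A$. Hence
\[
\Prob(Z'\in K)\le\Prob(Z'\in C)\le\Prob(Z\in C)\le\Prob(Z\in A).
\]
Borel probability measures on $\R^d$ are inner regular, so taking the supremum over $K$
gives $\Prob(Z'\in A)\le\Prob(Z\in A)$. Passing to complements gives the inequality for all
Borel lower sets.
\end{proof}

\end{document}
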